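# Background SHAP When the Table Does Not Fit: A Tight Bound for Polynomial-Size Pattern Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

WOODELF-HD explains a row by looking up its decision patterns in precomputed tables, whose size grows as $2^D$ with the tree depth $D$. We ask how much a row must read if the tables have only polynomial size.

Consider an ensemble with $\Lambda$ leaves in total and normalized leaf weights, $m$ background rows, and root-mean-square error $\varepsilon$. For tables addressed by conjunctions of feature tests and counts of failed features, the worst-case answer is

$$K=\min\{\varepsilon^{-2},\ (\Lambda/\varepsilon)^{2/3},\ m\Lambda\}.$$

This holds up to factors $K^{\delta}$ and $\mathrm{poly}(D)$, for every fixed $\delta>0$, when $K$ is large and $\log_2^2K\le\Lambda\le K^{O(1)}$.

Sampling and TreeSHAP attain the outer terms. The middle term comes from a new algorithm that works at any depth. Its preprocessing is polynomial, with a degree that depends on $\delta$. The lower bound is specific to the table model, needs no hardness assumption, and already holds at depth $O(\log K)$. In particular, no exact polynomial-size table of this kind improves the worst-case exponent of TreeSHAP.

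## 1 Introduction

Background SHAP explains the prediction for a *consumer* row by averaging Shapley values over a background dataset. On tree ensembles, TreeSHAP [3] does this exactly by comparing each consumer with every background row.

PLTreeSHAP [4] and WOODELF [2] avoid these comparisons by summarizing the background in tables. WOODELF-HD [1] lowers the exponential factor in their preprocessing from $3^D$ to $2^D$, and reaches depth 21 with 50GB of memory. Trees grown leaf-wise can be much deeper. One benchmark model in [5] has at most 512 leaves per tree and a path with 48 distinct features.

Without exponential tables, the usual alternative is to sample rows and coalitions [6, 7], at a cost proportional to $\varepsilon^{-2}$. Kernel thinning selects better rows in practice [8], but we know of no improved worst-case exponent for it on trees.

The underlying computation is a weighted count of disjoint sets. Depth-2 circuits speed up such counts, at a cost that remains exponential in the dimension [9, 10]. Conditional lower bounds are known for online disjointness queries [11], and lower bounds for restricted partial-match indexes go back to Rivest [12].

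The authors of [1] ask whether the exponential can be removed from exact computation. We ask a quantitative question about their tables: *if the memory must be polynomial, how many lookups does a given accuracy cost?*

### 1.1 Our Contributions

> **Notation.** $m$: background rows; $D\ge1$: maximum depth; $L$: leaves of one tree; $\Lambda$: leaves of the whole ensemble; $\phi(x)$: the vector of Background SHAP values of consumer $x$.

Let $W_\tau$ be the largest absolute leaf weight of tree $\tau$. An ensemble is *normalized* if $\sum_\tau W_\tau\le1$. Every ensemble can be rescaled to satisfy this.

Our model is the *pattern table* (Def. 2). Its *size* is the number of stored bits, and its *cost* is the number of bits that a consumer reads. Running times count arithmetic operations and assume random access to the background.

**Theorem 1 (Upper bound).** Fix $\eta\in(0,1/2]$. Take a normalized ensemble, any background, and $0<\varepsilon\le\Lambda^{-1/2}$. After randomized preprocessing in time $(D\Lambda/\varepsilon)^{O_\eta(1)}$, an unbiased estimate $\hat\phi(x)$ can be computed in time

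$$O\big(D\,(D\Lambda/\varepsilon)^{2/3+\eta}\big),$$

with $\mathbb E\|\hat\phi(x)-\phi(x)\|_2^2\le\varepsilon^2$ for every fixed consumer $x$. The same error is attained by a pattern table of size $(D\Lambda/\varepsilon)^{O_\eta(1)}$ and cost $(\Lambda/\varepsilon)^{2/3+\eta}\,\mathrm{poly}(D,\log(\Lambda/\varepsilon))$.

**Theorem 2 (Lower bound).** For all $\delta\in(0,1)$ and $C\ge1$ there are constants $c,K_0$ with the following property. Let $K=\min\{\varepsilon^{-2},(\Lambda/\varepsilon)^{2/3},m\Lambda\}$, with $K=m\Lambda$ if $\varepsilon=0$. Suppose $K\ge K_0$ and $\Lambda\ge\log_2^2K$.

Then there is a tree with at most $\min(\Lambda,K)$ leaves, weights in $\{0,1\}$ and depth at most $c\log K$, together with one of its features, such that the following holds. Every pattern table of size at most $K^C$ that estimates this feature's value with root-mean-square error at most $\varepsilon$, for all consumers and all backgrounds of at most $\min(m,K)$ rows, has cost at least $K^{1-\delta}$.

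| Method | Size | Cost per consumer | Optimal at polynomial size for |
|---|---|---|---|
| WOODELF-HD [1] | $\Lambda2^D$ | $\Lambda$ | (size is exponential) |
| Sampling [6, 7] | $\Lambda\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon\ge\Lambda^{-1/2}$ |
| **Theorem 1** | $(D\Lambda/\varepsilon)^{O_\eta(1)}$ | $(\Lambda/\varepsilon)^{2/3+\eta}$ | $\Lambda^{-1/2}m^{-3/2}\le\varepsilon\le\Lambda^{-1/2}$ |
| TreeSHAP [3] | $m\Lambda$ | $m\Lambda$ | $\varepsilon\le\Lambda^{-1/2}m^{-3/2}$ |

*Table 1: Pattern tables for normalized ensembles, omitting logarithms and factors polynomial in $D$. Optimality is in the worst case, up to $K^\delta$, for large $K$ with $\log_2^2K\le\Lambda\le K^{O(1)}$.*

Together with the two baselines in Sect. 2, the theorems establish Table 1. Two special cases stand out.

- **Statistical accuracy.** Take $\varepsilon=m^{-1/2}$, the scale of the background's own sampling error, and $m\ge\Lambda$. Up to the $\eta$ loss and factors of $D$, a consumer needs $(m/\Lambda)^{1/3}$ lookups per leaf. TreeSHAP needs $m$.
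- **Exact values.** Take $\varepsilon=0$ and $\Lambda=\lceil\log_2^3m\rceil$. Every polynomial-size pattern table then has cost at least $m^{1-\delta}$. Thus the $O(m+n)\,\mathrm{poly}(D)$ algorithm for $n$ consumers sought in [1] cannot be a pattern table.

The results are theoretical, and we report no experiments. The degree of the preprocessing polynomial is of order $\eta^{-1/\eta}$, so small $\eta$ is not practical.

### 1.2 Key Ideas

1. **Few features need a full table.** Only $O_\eta(\log L)$ edges on a path discard a noticeable fraction of the leaves. We tabulate the patterns on those edges. This adapts the heavy edges of Sleator and Tarjan [15].
2. **Large entries are cheap.** On the remaining features, the large entries of the WOODELF matrices are summed by inclusion–exclusion, as in disjoint-set counting [13]. We sample the rest. Such exact-plus-sampled splits are familiar from kernel density estimation [14].
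3. **Small entries stay small after summing over the tree.** A potential argument bounds the total of all sampled entries by roughly the threshold for a single entry. With $H$ lookups per leaf, the error is then about $\Lambda^{-1/2}H^{-3/2}$, which gives the exponent $2/3$.
4. **Similar consumers read few different cells.** A random restriction [16] leaves a family of consumers that together read little more than one consumer does. This plays the role of cell sampling [17]. Their answers still reveal many bits of the background, by Fourier decoding as in reconstruction attacks and sketching bounds [18, 19].

## 2 Pattern Tables

This section reviews the matrices of [1, 2] and defines the model.

For a node $v$ and a feature $j$, let $I_j(v)$ be the set of values that satisfy all splits on $j$ along the path to $v$. If there are no such splits, $I_j(v)=\mathbb R$.

**Definition 1 (Failure set).** The *failure set* of a row $x$ at a leaf $l$ is $A_l(x)=\{j:x_j\notin I_j(l)\}$.

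This is the set of zeros of the unique features decision pattern of [1]. For a consumer $x$ and a background row $z$, we write $A=A_l(x)$ and $B=A_l(z)$.

A coalition takes its features from $x$ and all others from $z$. The resulting hybrid row reaches $l$ exactly when the coalition contains $B$ and avoids $A$. The Shapley formula for cubes [2] gives

$$\phi(x)=\frac1m\sum_z\sum_l w_l\,[A\cap B=\emptyset]\,\mu(A,B)\,d(A,B),\tag{1}$$

where $w_l$ is the leaf weight, brackets denote indicators, and

$$\mu(A,B)=\binom{|A|+|B|}{|B|}^{-1},\qquad d(A,B)=\frac{\mathbf 1_B}{|B|}-\frac{\mathbf 1_A}{|A|}.$$

A term of $d$ with an empty set is zero. The coordinates of $[A\cap B=\emptyset]\,\mu\,d$ are the entries of the WOODELF $M$ matrices. For disjoint $A,B$ we have $\|d(A,B)\|_2^2\le2$. We also use the Beta integral

$$\mu(A,B)=(|A|+|B|+1)\int_0^1(1-t)^{|A|}t^{|B|}\,dt.\tag{2}$$

**Definition 2 (Pattern table).** Fix an ensemble. A *guard* is a conjunction of conditions on the consumer, each of one of two forms:

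- $x_j\in I$, for a feature $j$ and a set $I\subseteq\mathbb R$;
- $|A_l(x)|=a$, for a leaf $l$ and an integer $a$.

A *pattern table* consists of a builder and a reader, which may share random coins. The builder maps the background to a list of at most $S$ *cells*, each a guard and one bit. The reader receives $x$ and, in list order, the bits of the cells whose guards $x$ satisfies. It then outputs an estimate.

The *size* is $S$. The *cost* $Q$ is the expected number of bits received, maximized over backgrounds and consumers.

Both parties have unlimited computing power, and the guards may depend on the background. A longer *record* is a run of cells with the same guard. The model contains the following methods.

**WOODELF-HD.** Each entry of an $s$ vector is a record guarded by its decision pattern.

**TreeSHAP.** Store the outcome of every split on every background row, with empty guards. This is exact, with size and cost at most $m\Lambda$. Compressed backgrounds and learned surrogates are also tables with empty guards.

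**Sampling.** Draw a tree $\tau$ with probability $W_\tau$, and output zero with the remaining probability. Draw a row $z$, a uniform $t\in[0,1]$, and a coalition that contains each feature independently with probability $t$.

Given $\tau,z,t$, the hybrid reaches leaf $l$ with probability $[A\cap B=\emptyset](1-t)^{|A|}t^{|B|}$. By Formula 2, the vector

$$(|A|+|B|+1)\,(w_l/W_\tau)\,d(A,B),$$

evaluated at the leaf reached, is unbiased for $\phi(x)$. Its norm is at most $\sqrt2(D+1)$, so $O(D^2/\varepsilon^2)$ draws suffice.

To express a draw as a table, consider each leaf $l$ of $\tau$ at which $z$ fails on no feature outside the coalition. Write a record $(l,B)$, guarded by $x$ failing at $l$ on no feature inside the coalition. Exactly one of these records is delivered.

Applied to a one-row background, this estimator also shows that

$$\|\phi(x;z)\|_2\le\sqrt2(D+1),\tag{3}$$

where $\phi(x;z)$ is the Shapley vector of $x$ against the single row $z$.

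## 3 Bounding the Small Entries

In this section and the next, we fix one tree with $L$ leaves and an integer $H\ge1$. Put $\theta=\eta^{1/\eta}$, so $\theta\le1/4$. Let $L_v$ be the number of leaves below node $v$.

**Definition 3 (Core).** The edge from $v$ to a child $v'$ is *heavy* if $L_{v'}\ge(1-\theta)L_v$. The set $\mathrm{Core}(v)$ consists of the features tested on the non-heavy edges of the path to $v$.

Each non-heavy edge multiplies the number of leaves by less than $e^{-\theta}$. Hence $|\mathrm{Core}(l)|\le(\ln L)/\theta$, and the core has at most $L^{1/\theta}$ subsets, whatever the depth.

At a leaf $l$, write

$$P=A\cap\mathrm{Core}(l),\qquad a=|A\setminus\mathrm{Core}(l)|,\qquad b=|B\setminus\mathrm{Core}(l)|.$$

We call $(P,a)$ the consumer's *key*. Rows with $P\cap B\ne\emptyset$ contribute nothing. Every other row is a *head* row if $\binom{a+b}{b}\le H$, and a *tail* row otherwise.

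The key determines $|A|$. It therefore determines both this classification and $\mu(A,B)$ for every row, which lets us process the rows before seeing the consumer. A tail row need not be disjoint from $A$ outside the core. The next lemma bounds the tail even when these rows are counted.

**Lemma 3.** For all $x$ and $z$,

$$\sum_l[z\text{ is a tail row at }l]\,\mu(A,B)\ \le\ \Gamma:=\frac{(2D+1)(LH)^\eta}{H}.$$

*Proof.* Fix $t\in[0,1]$ and define

$$\kappa_j(v)=t\,[x_j\in I_j(v)]+(1-t)\,[z_j\in I_j(v)].$$

If $v$ splits on $j$ and has children $v',v''$, then

$$\kappa_j(v')+\kappa_j(v'')=\kappa_j(v).\tag{4}$$

This is the same additivity that gives the identity $M_4=M_2+M_3$ in [1]. Define the potential

$$\Phi(v)=\prod_{j\in\mathrm{Core}(v)}\kappa_j(v)\prod_{j\notin\mathrm{Core}(v)}\big(1-\eta+\eta\kappa_j(v)\big).$$

We claim that

$$\Phi(v')L_{v'}^\eta+\Phi(v'')L_{v''}^\eta\le\Phi(v)L_v^\eta.$$

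Only the factor of the split feature $j$ differs among the three nodes. There are two cases.

- *Either $j\in\mathrm{Core}(v)$ or neither edge is heavy.* Then $j$ is in the core of both children. By Formula 4 their factors sum to $\kappa_j(v)$, which is at most the factor at $v$.
- *Otherwise, $j\notin\mathrm{Core}(v)$ and one edge, say to $v'$, is heavy.* Then $j\notin\mathrm{Core}(v')$ and $j\in\mathrm{Core}(v'')$. Also $L_{v''}^\eta\le\theta^\eta L_v^\eta=\eta L_v^\eta$. The claim follows from
$$\big(1-\eta+\eta\kappa_j(v')\big)+\eta\kappa_j(v'')=1-\eta+\eta\kappa_j(v).$$

Since $\Phi=1$ at the root, induction gives $\sum_l\Phi(l)\le L^\eta$.

Now let $z$ be a tail row at $l$, and put $y_j=(1-t)^{[j\in A]}t^{[j\in B]}$. No core feature lies in both $A$ and $B$, so the factor of a core feature in $\Phi(l)$ is $y_j$.

The factor of every other feature is at least $y_j^\eta$. If $j\notin A\cap B$, this is the inequality $1-\eta+\eta y_j\ge y_j^\eta$. If $j\in A\cap B$, it follows from $y_j\le1/4$ and $1-\eta\ge4^{-\eta}$. The latter holds on $[0,1/2]$ by convexity.

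The product of $y_j$ outside the core is $(1-t)^at^b\le\binom{a+b}{b}^{-1}<1/H$. Therefore

$$(1-t)^{|A|}t^{|B|}\le\Phi(l)\big((1-t)^at^b\big)^{1-\eta}\le\Phi(l)H^{\eta-1}.$$

Sum over $l$, integrate over $t$, and apply Formula 2 with $|A|+|B|\le2D$. ∎

## 4 Exact Heads and Sampled Tails

We build a separate structure for each leaf $l$ and key $(P,a)$.

**The head.** For a set $U$ of non-core features with $|U|\le a$, define

$$\nu_U=\frac1m\sum_{\text{head }z:\ U\subseteq B}\mu(A,B),\qquad\pi_U=\frac1m\sum_{\text{head }z:\ U\subseteq B}\mu(A,B)\frac{\mathbf 1_B}{|B|}.$$

We store the pair $(\nu_U,\pi_U)$ whenever $U\subseteq B$ for some head row.

**Lemma 4.** The head rows contribute exactly

$$w_l\sum_{\text{stored }U\subseteq A}(-1)^{|U|}\Big(\pi_U-\nu_U\frac{\mathbf 1_A}{|A|}\Big)\tag{5}$$

to Formula 1. This sum has at most $H$ terms, and each row contributes to at most $H$ stored pairs.

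*Proof.* For a head row, $A\cap B$ contains no core feature and has at most $a$ elements. Formula 5 follows from

$$[A\cap B=\emptyset]=\sum_{U\subseteq A\cap B}(-1)^{|U|}.$$

By Vandermonde's identity, a head row contributes to at most $\sum_{i\le a}\binom bi\le\binom{a+b}{a}\le H$ pairs.

If there are no head rows, the sum is empty. Otherwise let $b^*$ be the largest $b$ among them. Every stored $U$ has $|U|\le b^*$. So the number of terms is at most $\sum_{i\le b^*}\binom ai\le\binom{a+b^*}{b^*}\le H$. ∎

The stored sets are closed under taking subsets. We keep them in a trie, so the terms of Formula 5 can be enumerated and added in time $O(HD)$.

**The tail.** Let

$$G=\frac1m\sum_{\text{tail }z}\mu(A,B),\qquad r=\lceil LH\,G/\Gamma\rceil.$$

Draw $r$ tail rows independently, with probabilities proportional to $\mu(A,B)$. Store $G$ and their failure sets $B_1,\dots,B_r$. The estimate is

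$$w_l\,\frac Gr\sum_{i=1}^r[A\cap B_i=\emptyset]\,d(A,B_i),\tag{6}$$

or zero if $G=0$. Different leaves and keys use independent draws.

**Lemma 5.** Suppose $|w_l|\le W$ for all leaves. The sum of Formulas 5 and 6 over the leaves is unbiased for the tree's Background SHAP vector, with mean-square error at most

$$\frac{2W^2(2D+1)^2(LH)^{2\eta}}{LH^3}.$$

It uses $O(LH)$ records and takes time $O(LHD)$. Preprocessing takes time $O(L^{1+1/\theta}(m+L)HD^2)$.

*Proof.* Formula 6 is unbiased for the tail contribution, and Lemma 4 handles the head.

Let $G_l,r_l$ be the values for the consumer's key at $l$. Averaging Lemma 3 over the background gives $\sum_lG_l\le\Gamma$. Hence $\sum_lr_l\le LH+L$. Together with Lemma 4, this bounds the records used and the query time.

By independence, the mean-square error is at most

$$\sum_{l:\,G_l>0}\frac{2W^2G_l^2}{r_l}\le\frac{2W^2\Gamma}{LH}\sum_lG_l\le\frac{2W^2\Gamma^2}{LH}.$$

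There are at most $L^{1+1/\theta}(D+1)$ leaf–key pairs. Each head takes time $O(mHD)$ to build. Every tail row has $\mu(A,B)\le\binom{a+b}b^{-1}<1/H\le\Gamma$, so $r\le LH$. Each tail therefore takes time $O((m+LH)D)$, using the alias method. ∎

## 5 The Full Algorithm

It remains to divide the budget among the trees and to remove the dependence on $m$.

```text
Build(ensemble, background, ε, η)
 1  replace the background by ⌈4(D+1)²/ε²⌉ independent uniform rows
 2  J ← (108 D² Λ² / ε²)^(1/(3−2η))
 3  for each tree τ, with L_τ leaves:
 4      H_τ ← ⌈ J/Λ + J·W_τ/L_τ ⌉
 5      for each leaf and key, build the head and the tail with H = H_τ

Explain(x)
 6  for each leaf l, compute A_l(x) and its key
 7  return the sum of Formulas 5 and 6 over all leaves
```

*Proof of Theorem 1.* By Formula 3, line 1 is unbiased and adds mean-square error at most $\varepsilon^2/2$.

Since $\varepsilon\le\Lambda^{-1/2}$, we have $J\ge\Lambda$. Normalization then gives

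$$\sum_\tau L_\tau H_\tau\le2J+\Lambda\le3J.$$

Also $H_\tau^3\ge(J/\Lambda)(JW_\tau/L_\tau)^2$, so

$$\frac{W_\tau^2}{L_\tau H_\tau^3}\le\frac{\Lambda L_\tau}{J^3}.$$

Condition on line 1. The trees' errors are independent and have mean zero. By Lemma 5, their total mean square is at most

$$2(2D+1)^2(3J)^{2\eta}\frac{\Lambda^2}{J^3}\le\frac{54D^2\Lambda^2}{J^{3-2\eta}}=\frac{\varepsilon^2}{2}.$$

The query time is $O(JD)$, and $2/(3-2\eta)\le2/3+\eta$. Lemma 5 also gives the preprocessing bound.

To obtain a pattern table, label each record with its leaf, its type and, for a head record, its set $U$. Guard it by the conditions $A_l(x)\cap\mathrm{Core}(l)=P$ and $|A_l(x)|=|P|+a$. For a head record, add the condition $U\subseteq A_l(x)$. These are legal guards, and they deliver exactly the $O(J)$ records used above.

Each stored real lies in $[0,1]$ and enters the output linearly, with a coefficient vector of norm at most $\sqrt2$. A query uses $O(JD)$ of them. So we can run the algorithm with $\varepsilon/2$ and round to $O(\log(D\Lambda/\varepsilon))$ bits. ∎

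## 6 The Lower Bound

We hide random signs in the background so that they appear as Fourier coefficients of one SHAP value. We then show that a cheap table would describe too many of these signs in too few bits.

### 6.1 The Hard Tree

Fix integers $N\ge10$ and $h,k\ge0$. All features are binary.

**The tree.** It has three parts.

1. The root tests the explained feature $y_0$. Value 0 leads to a leaf of weight 0.
2. Next come $h$ address stages. Stage $i$ tests $y_{i,1},\dots,y_{i,N}$ in order. The first feature with value 1 selects a digit $g_i\in[N]$ and leads to the next stage. If there is none, the row reaches a leaf of weight 0.
3. Each address $g\in[N]^h$ has its own *gadget*. The gadget has $kN+1$ *variables*: $(g,0)$, and $(g,i,j)$ for $i\in[k]$, $j\in[N]$. Each variable $v$ has two features, $(v,+1)$ and $(v,-1)$. The gadget is a path that tests these features, with the two features of each variable adjacent. Its final leaf has weight 1 and is reached if all of them are 0. Its other leaves have weight 0.

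The depth is at most $2N(h+k+2)$. The number of leaves is at most

$$\Lambda_0=N^h(2kN+5).$$

**The consumers.** Let $u$ assign a sign $u_v\in\{\pm1\}$ to every variable. The consumer $x(u)$ has all $y$ features equal to 1. Its feature $(v,s)$ equals 1 exactly when $s\ne u_v$.

**The background.** Let $\sigma$ assign a sign $\sigma_{g,\mathbf j}$ to each pair $(g,\mathbf j)\in[N]^h\times[N]^k$. The background has $(2N)^k$ rows, one for each $\mathbf j\in[N]^k$ and $\mathbf s\in\{\pm1\}^k$. In every gadget $g$, this row has value 1 at the $k+1$ features

$$\big((g,i,j_i),\,s_i\big)\ \ (i\in[k]),\qquad\big((g,0),\ \sigma_{g,\mathbf j}\,s_1\cdots s_k\big).$$

All its other features, including the $y$ features, are 0.

Write $\chi_{g,\mathbf j}(u)=u_{g,0}\prod_{i=1}^ku_{g,i,j_i}$. These are $N^{h+k}$ distinct monomials of degree $k+1$.

**Lemma 6.** The Background SHAP value of $y_0$ at $x(u)$ is

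$$\sum_{g,\mathbf j}c_g\big(1+\sigma_{g,\mathbf j}\chi_{g,\mathbf j}(u)\big),$$

where $c_g$ does not depend on $u$ or $\sigma$, and

$$c_g\ge c_*:=\tfrac12(2N)^{-k}(6N)^{-(h+k+2)}.$$

Moreover, each condition allowed in a guard, viewed as a function of $u$, is a constant or a literal.

*Proof.* Consider the weight-1 leaf of gadget $g$. The set $B$ consists of $y_0$, the features $y_{i,g_i}$, and $k+1$ gadget features. The set $A$ consists of the features $y_{i,j}$ with $j<g_i$, and $kN+1$ gadget features. Both sizes depend only on $g$, and

$$|B|=h+k+2,\qquad|A|+|B|\le(N+1)|B|.$$

If the sets are disjoint, the coefficient of $y_0$ in Formula 1 is

$$\frac{\mu(A,B)}{|B|}\ge\big(2e(N+1)\big)^{-|B|}\ge(6N)^{-|B|}.$$

The sets are disjoint exactly when all $k+1$ signs of the row agree with $u$. For each $\mathbf j$, exactly one $\mathbf s$ agrees in the $k$ blocks. Its remaining sign agrees exactly when $\sigma_{g,\mathbf j}\chi_{g,\mathbf j}(u)=1$. Averaging over the rows proves the formula.

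A condition on one feature depends on at most one variable. In the count $|A_l(x(u))|$, the $y$ features contribute a constant. Each pair of gadget features that the path passes completely contributes exactly 1. Only the pair at which the path leaves the gadget can matter, so the count also depends on at most one variable. ∎

### 6.2 Restricting the Table

Fix a pattern table for this tree, with size $S$, cost $Q$ and error at most $\varepsilon$ on these backgrounds. Choose $\sigma$ uniformly, and let $\xi$ denote all the table's coins.

For $0<p\le1/3$, draw an independent *restriction* $\rho$. Each variable independently stays free with probability $p$, and otherwise gets a uniform sign. A uniform completion of $\rho$ is a uniform $u$.

A *description* is a string $Z$ from a fixed prefix-free code over at most $\Lambda_0$ symbols. Together with $\rho$, it must determine the bits delivered to $x(u)$ for every completion $u$.

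**Lemma 7.** There is a description of expected length at most $(2/p)S^{3p}(Q+1)$.

*Proof.* By Lemma 6, each guard is a cube in $u$. Discard the unsatisfiable ones. A cube with $\omega$ distinct literals holds for a uniform $u$ with probability $2^{-\omega}$. Hence

$$\mathbb E\sum_{\text{cells}}2^{-\omega}\le Q.$$

List the cells whose guards $\rho$ does not falsify, in their original order. For each one, write its literals and then its bit. Finish with an end marker. The alphabet has $2N^h(kN+1)+3\le\Lambda_0$ symbols.

A cell is listed with probability $((1+p)/2)^\omega$. We have $\omega+1\le(1+p)^\omega/p$ and $(1+p)^2\le2^{3p}$. So the cell's expected contribution to the length is at most

$$\frac1p\,(2^{-\omega})^{1-3p}\le\frac{S^{3p}}p\Big(2^{-\omega}+\frac1S\Big).$$

The last inequality follows by considering $2^{-\omega}\ge1/S$ and $2^{-\omega}<1/S$ separately. Sum over the cells and add the end marker. ∎

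**Lemma 8.** Put $R=p^{k+1}N^{h+k}$. If $\varepsilon^2\le c_*^2R/10$, then every description has expected length at least $R/(2\log_2\Lambda_0)$.

*Proof.* Call an index $\iota=(g,\mathbf j)$ *free* if all variables of $\chi_\iota$ are free. Each index is free with probability $p^{k+1}$, so the expected number of free indices is $R$.

Restrict the function in Lemma 6 to the completions of $\rho$. If $\iota$ is free, the Fourier coefficient of $\chi_\iota$ is $c_g\sigma_\iota$. Indeed, every other monomial either stays a different monomial or drops in degree.

From $(Z,\xi,\rho)$ we can run the reader on all completions. For each free $\iota$, guess $\sigma_\iota$ to be the sign of the corresponding Fourier coefficient of the reader's output.

By Parseval's identity, each wrong guess contributes at least $c_*^2$ to the mean-square error over the completions. The expected number of wrong guesses is therefore at most $\varepsilon^2/c_*^2\le R/10$.

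Let $q_\iota$ be the probability of a wrong guess, given that $\iota$ is free. The average of the $q_\iota$ is at most $1/10$. The signs are independent of one another and of $(\xi,\rho)$. Write $\mathsf H$ for entropy, $\mathsf I$ for mutual information and $h_2$ for binary entropy. Fano's inequality and concavity give

$$\begin{aligned}\mathsf H(Z)&\ge\sum_\iota\mathsf I(\sigma_\iota;Z\mid\xi,\rho)\\&\ge p^{k+1}\sum_\iota\big(1-h_2(q_\iota)\big)\\&\ge R\big(1-h_2(1/10)\big)\ge R/2.\end{aligned}$$

Since the code is prefix-free, $\mathsf H(Z)$ is at most $\log_2\Lambda_0$ times the expected length. ∎

### 6.3 Choosing the Parameters

*Proof of Theorem 2.* Put

$$\beta=\delta/11,\qquad p=\beta/(3C),\qquad N=\lceil(144/p)^{1/\beta}\rceil.$$

These are constants. Let $X=\min(\Lambda,K)$ and $Y=K/X$. Then

$$1\le Y\le\min(m,K),\qquad XY^3\le\varepsilon^{-2}.\tag{7}$$

If $K\le\Lambda$, this holds because $Y=1$ and $K\le\varepsilon^{-2}$. Otherwise $Y=K/\Lambda\le m$ and $XY^3=K^3/\Lambda^2\le\varepsilon^{-2}$.

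Choose

$$h=\max\{0,\lfloor\log_N(XK^{-4\beta})\rfloor\},\qquad k=\max\{0,\lfloor\log_N(YK^{-4\beta})\rfloor\}.$$

Then $N^h\le X$, $N^k\le Y$, and

$$K^{1-8\beta}/N^2\le N^{h+k}\le K.$$

We check the requirements for sufficiently large $K$.

- **Depth.** It is at most $2N(h+k+2)=O(\log K)$.
- **Leaves.** If $h=0$, then $\Lambda_0=O(\log K)$, which is at most $\min(\Lambda,K)$. Otherwise $\Lambda_0\le XK^{-4\beta}\cdot O(\log K)\le X$.
- **Rows.** If $k=0$, there is one row. Otherwise $(2N)^k\le N^kK^\beta\le Y$.
- **Accuracy.** Since $XY=K$ and $4\beta<1/2$, at least one of $XK^{-4\beta}$ and $YK^{-4\beta}$ is at least 1. Formula 7 then gives $N^{h+3k}\le\varepsilon^{-2}K^{-4\beta}$. Using $144/p\le N^\beta$,
$$\begin{aligned}\frac{10}{c_*^2R}&=\frac{40(6N)^4}{p}\,(36N)^h\Big(\frac{144N^3}p\Big)^k\\&\le\frac{40(6N)^4}{p}\,N^{h+3k}K^\beta\ \le\ \varepsilon^{-2}.\end{aligned}$$
So Lemma 8 applies. For $\varepsilon=0$, its hypothesis is immediate.

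Finally, $S^{3p}\le K^\beta$ and $p^k\ge N^{-\beta k}\ge K^{-\beta}$. Lemmas 7 and 8 yield

$$Q+1\ge\frac{p^{k+2}N^{h+k}}{4S^{3p}\log_2\Lambda_0}\ge\frac{p^2K^{1-10\beta}}{4N^2\log_2K}.$$

For large $K$, this implies $Q\ge K^{1-11\beta}=K^{1-\delta}$. ∎

Appendix A extends the theorem from conjunctions to constant-depth formulas.

## 7 Conclusion

We determined the worst-case lookup exponent of Background SHAP for polynomial-size pattern tables, in the parameter range of Table 1. Sampling is optimal at low accuracy, and a scan of the background is optimal at very high accuracy. Between them, the exponent is that of $(\Lambda/\varepsilon)^{2/3}$. It is attained by tabulating a logarithmic part of each decision pattern and sampling the small matrix entries.

Two questions remain. The first is whether the degree of the preprocessing can be made small enough for practice. The second is whether the lower bound holds beyond pattern tables. Our proof does not cover unrestricted address computations, or algorithms that share work among many consumers.

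## A Constant-Depth Guards

**Theorem 9.** Fix $\delta\in(0,1)$, $C\ge1$ and an integer $\Delta\ge1$. Allow each guard to be an AND–OR formula of depth at most $\Delta+1$ and size at most $K^C$, over the conditions of Def. 2 and their negations. Then, for some constant $c$, Theorem 2 holds with the depth bound replaced by $\log_2^cK$ and the assumption on $\Lambda$ replaced by $\Lambda\ge\log_2^cK$.

*Proof.* By Lemma 6, each guard becomes a formula in $u$ of no larger depth and size. We use [20, Theorem 1.1]. For formulas of this depth and size, it gives a value $1\le\lambda=O_{\Delta,C}(\log^\Delta K)$ such that, for all $p$ and all integers $s\ge1$,

$$\Pr_\rho[\text{the restricted formula has decision-tree depth at least }s]\le(p\lambda)^s.$$

Keep $\beta=\delta/11$. Set $p=2^{-2C/\beta-1}/\lambda$ and $s_0=\lceil(\beta/2)\log_2K\rceil$. Then $2p\lambda\le1/2$ and $(2p\lambda)^{s_0}\le K^{-C}$.

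Describe each cell whose restricted guard is not identically false by a minimum-depth decision tree, written in preorder, followed by its bit. At depth $s$, this takes at most $2^{s+1}$ symbols. Append an end marker. The cells fall into two groups.

- **Depth at least $s_0$.** There are at most $K^C$ cells, so these contribute an expected length of at most
$$K^C\sum_{s\ge s_0}2^{s+1}(p\lambda)^s\le4.$$
- **Depth below $s_0$.** Such a guard holds on at least a $2^{1-s_0}$ fraction of the completions. The expected number of these cells is thus at most $2^{s_0-1}Q$. Their expected total length is at most $2^{2s_0-1}Q\le2K^\beta Q$.

The description therefore has expected length at most $2K^\beta Q+5$. This replaces Lemma 7, and Lemma 8 is unchanged.

Choose $N,h,k$ as in Sect. 6.3, using the new $p$. Now $N$ and $1/p$ are polylogarithmic in $K$, and so is the depth. When $h=0$, the number of leaves is polylogarithmic and is covered by the new assumption on $\Lambda$. The other checks each have slack at least $K^\beta$, which absorbs the polylogarithmic factors. We obtain $Q\ge K^{1-10\beta}/\mathrm{polylog}\,K\ge K^{1-\delta}$ for large $K$. ∎
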